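# The Limits of Learning Rates in Online Linear Regression using Burg Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss bounds of Jain, Kulis and Dhillon for Burg-entropy and LogDet regression depend on the last learning rate used. We determine how much a better choice of rates can achieve. We allow every deterministic rule that picks one scalar rate per trial. As in their algorithms, the model is never projected and the predictions are never clipped. Consider the square loss in dimension $n\ge4$, with outcomes in $[0,1]$, instances of trace at most one, and comparators $0\preceq U\preceq I$. We show that the best regret any rule can guarantee over $T$ trials is

$$\Theta\left(\frac{nT}{\ln T}\,\ln\Big(1+\frac{\ln T}{n}\Big)\right),$$

both for vectors and for rank-one matrices. For the potentials with second derivative $w^{-\beta}$, $1\le\beta<2$, which include relative entropy, the answer is $\Theta_\beta(\min\{T,nT^{\beta/2}\})$. Two further results hold for Burg entropy when $n\ge2$. No rule bounds its loss by a fixed power of the comparator's loss, with constants independent of $T$. For fixed $n$ and $k$, allowing $k$ resets of the model changes the optimal regret to $T/(\ln T)^{k+1-o(1)}$.

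## 1 Introduction

In online linear regression with a positive model, the learner holds an $n\times n$ matrix $W_t\succ0$ at trial $t$. It receives an instance $X_t\succeq0$, predicts $\hat y_t=\mathrm{tr}(W_tX_t)$, sees an outcome $y_t\in[0,1]$, and pays $(\hat y_t-y_t)^2$. We normalize so that $\mathrm{tr}X_t\le1$. In the *vector case* all matrices are diagonal. In the *rank-one case* $X_t=z_tz_t^T$.

Let $L_A$ be the total loss of a learner $A$ over $T\ge2$ trials, and let $L_U$ be that of a fixed matrix $U$. The worst-case regret is

$$R(A)=\sup_{\text{sequences}}\ \sup_{0\preceq U\preceq I}\ (L_A-L_U).$$

Jain, Kulis and Dhillon [6] regularize with the Burg entropy and obtain the update $W_{t+1}^{-1}=W_t^{-1}+2\eta_t(\hat y_t-y_t)X_t$. We place it in a family indexed by $\beta\in[1,2]$:

$$\theta(W_{t+1})=\theta(W_t)+\alpha_tX_t,\qquad \theta(w)=\int_w^1s^{-\beta}\,ds. \tag{1}$$

Here $\theta$ acts on eigenvalues, and the learning rate $\eta_t$ corresponds to $\alpha_t=2\eta_t(\hat y_t-y_t)$. The case $\beta=2$ is the Burg update, and $\beta=1$ is unnormalized exponentiated gradient [8]. If $\varphi'=-\theta$ and $\varphi(1)=0$, the associated Bregman divergence is

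$$D(U,W)=\mathrm{tr}\big(\varphi(U)-\varphi(W)+\theta(W)(U-W)\big).$$

The algorithms of [6] keep $W_t\preceq I$ by shrinking the learning rate. As a result, both terms of their loss bound carry a factor $1/\eta_T$ that the data control. The same mechanism appears in information-theoretic metric learning [3]. The report [6] ends by asking for bounds free of the learning rate.

To see how far this mechanism can go, we define a **rule** to be any deterministic method of choosing $W_1\succ0$ and real coefficients $\alpha_t$ such that (1) defines a matrix $W_{t+1}\succ0$. The coefficient $\alpha_t$ may depend on $T$ and on all data up to and including $y_t$. A rule need not be monotone, efficient, or a descent method. Rules include the algorithms of [6], where we read the cap on $\eta_t$ in their vector algorithm as a minimum over coordinates. They also include the later LEGO update [7] and unconstrained implicit updates [9] with these divergences.

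Earlier work points to the role of the regularizer. With the squared Euclidean distance, a constant rate gives regret $O(\sqrt{nT}+n)$ with no projection [2]. Kivinen and Warmuth [8] clip predictions when they analyze unnormalized exponentiated gradient. Orabona and Pál [11] show that mirror descent can have linear regret under particular decreasing schedules, and Fang et al. [4] repair this by changing the update. Those lower bounds concern specific schedules. We know of no earlier regret lower bound for (1) that matches the best rule.

We find the regret of the best rule up to constants, for all $n\ge4$ and all $T$. In fixed dimension, the three regularizers compared in [6] behave as follows.

| Regularizer | Regret using only a learning rate |
|---|---|
| Squared Euclidean | $O(\sqrt T)$ [2] |
| Relative entropy | $\Theta(\sqrt T)$ |
| Burg entropy | $\Theta(T\ln\ln T/\ln T)$ |

Moreover, every rule that keeps $W_t\preceq I$ has linear regret. Section 2 treats vectors and Section 3 treats matrices. Section 4 shows that no rule has the relative loss bound sought in [6], and measures the value of occasional projections. We make no effort to optimize constants.

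## 2 The Vector Case

Write $W=\mathrm{diag}(w)$ and $X=\mathrm{diag}(x)$. To *present* a vector $z$ with $\|z\|_2\le1$ means to use the instance $x^i=(z^i)^2$. Then

$$\mathrm{tr}(GX)=z^TGz\quad\text{for every diagonal }G. \tag{2}$$

This notation will let us reuse the proofs for matrices.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the current model, with orthonormal eigenvectors $q_1,\dots,q_n$. In this section they are coordinate vectors. Put $q=q_1$ and $r=q_n$. We measure large weights by the *height* $h$ and small weights by the *depth* $S$:

$$h(\lambda)=\int_{1/2}^{\max\{\lambda,1/2\}}s^{1-\beta}ds,\qquad h(W)=h(\lambda_1),\qquad S(W)=\sum_{i\ge2}\big(\theta(\lambda_i)-\theta(1/4)\big)_+ .$$

Note that $\theta(1/4)\le3$ and $\theta(\lambda)\ge-h(\lambda)$. Let $\mu=\lambda_1$ if $\lambda_1>1/2$, and $\mu=0$ otherwise.

The adversary will convert depth into height, height into much more depth, and that depth into height again. For Burg entropy the height is only logarithmic in $\lambda_1$, so a moderate depth can be turned into a ruinous prediction. A rule must therefore lower its weights very slowly, and this is the source of its regret. We begin with the effect of one update.

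**Lemma 1.** *Suppose $z$ is presented and $W$ is updated to $W'$ with any coefficient $\alpha$. Then:*

*(a) $h(W')\ge h(W)-\alpha\mu(q\cdot z)^2$;*

*(b) $\theta(\lambda_n')\ge\theta(\lambda_n)+\alpha(r\cdot z)^2$;*

*(c) if $\lambda_n<1/4$ and $z\in\mathrm{span}(q,r)$, then $S(W')\ge S(W)+\alpha(r\cdot z)^2$.*

*Proof.* Let $\xi_i=q_i^T\theta(W')q_i=\theta(\lambda_i)+\alpha(q_i\cdot z)^2$. These are the diagonal entries of the diagonal matrix $\theta(W')$. Hence

$$\theta(\lambda_1')\le\xi_i\le\theta(\lambda_n'),\qquad S(W')\ge\sum_{i\in J}\big(\xi_i-\theta(1/4)\big)\quad\text{whenever }|J|\le n-1. \tag{3}$$

Part (b) is immediate. For (c), take $J=\{i\ge2:\lambda_i<1/4\}$.

For (a), the function $h\circ\theta^{-1}$ has derivative $-\lambda$ at $\theta(\lambda)$ if $\lambda>1/2$, and derivative $0$ if $\lambda<1/2$. It is therefore convex and nonincreasing, with subgradient $-\mu$ at $\theta(\lambda_1)$. Thus $h(W')\ge h(\theta^{-1}(\xi_1))\ge h(W)-\alpha\mu(q\cdot z)^2$. □

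Call $(\hat y-y)^2-(\bar y-y)^2$, where $\bar y=\mathrm{tr}(UX)$, the *gain* of a trial against $U$. The next lemma makes the gain linear in the learner's error.

**Lemma 2.** *Let $0\preceq U\preceq I/4$ be diagonal, let $e$ be a unit vector with $Ue=e/4$, and let $v\perp e$ satisfy $\|v\|^2\le3$ and $v^T(W-U)v\ge\delta>0$. Then one of the vectors $e/2$, $(e+v)/2$, $(e-v)/2$, presented with a suitable $y\in\{0,1\}$, has gain at least $\delta/64$ against $U$.*

*Proof.* All three vectors have norm at most one and give $\bar y\in[1/16,1/4]$. For $F(z)=z^T(W-U)z$, the parallelogram law gives

$$F\Big(\frac{e+v}2\Big)+F\Big(\frac{e-v}2\Big)-2F\Big(\frac e2\Big)=\frac{F(v)}2 .$$

So one of the three has $|\hat y-\bar y|\ge\delta/8$. If $\hat y>\bar y$, take $y=0$; the gain is at least $2\bar y(\hat y-\bar y)$. Otherwise take $y=1$; the gain is at least $2(1-\bar y)(\bar y-\hat y)$. □

We call this trial $\mathrm{Probe}(U,e,v)$. Let $e_1,\dots,e_n$ be the standard basis and let $\Pi$ project onto $\mathrm{span}(e_1,e_2)$. Put $U_0=(I-\Pi)/4$ and $U_1=e_1e_1^T/4$.

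---

**Algorithm 1** Moves of the Adversary (all vectors are recomputed at each trial)

1. **Push** (one trial): Choose a unit vector $v\in\mathrm{span}(q_1,q_2)$ with $v\perp e_1$. Play $\mathrm{Probe}(U_1,e_1,v)$.
2. **Lift:** While $\lambda_n<1/4$, present $z=aq+br$ with $y=1$, where $a^2+b^2=1$ and $\mu a^2=b^2/4$.
3. **Drain$(\tau)$**, for $0<\tau\le1/4$: While $\lambda_1>1/2$, choose unit vectors $g\in\mathrm{span}(e_1,e_2)$ and $e\in\mathrm{span}(e_3,e_4)$, both orthogonal to $q$. Play $\mathrm{Probe}(U_0,e,g+aq)$, where $a^2=\tau/(\lambda_1-\tau q^T\Pi q)$.

---

Push and Lift need $n\ge2$, and Drain needs $n\ge4$. By Lemma 2, a Push has gain at least $\lambda_2/64$ against $U_1$. In each of the other two moves, there is a potential that no choice of $\alpha$ can decrease.

**Lemma 3.** *In each trial of Lift, $I$ has loss zero and the learner has loss at least $1/4$. If Lift starts at depth $S$ and terminates, it ends at height at least $S/4$.*

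*Proof.* If $\mu=0$, then $b=0$ and $\hat y=\lambda_1\le1/2$. Otherwise $\hat y=\lambda_1a^2+\lambda_nb^2=(1/4+\lambda_n)b^2\le1/2$. This proves the first claim.

By Lemma 1(a) and (c), each trial increases $4h+S$ by at least $\alpha(b^2-4\mu a^2)=0$. At termination the depth is zero. □

**Lemma 4.** *Each trial of Drain$(\tau)$ has gain at least $\tau/128$ against $U_0$. If Drain$(\tau)$ starts at height $h$ and terminates, it ends at depth at least $h/(4\tau)-3$.*

*Proof.* Let $v=g+aq$. We have $\tau/\lambda_1\le a^2\le1$, so $\|v\|^2\le2$. Also $v\perp e$. Since $g\perp q$ and $U_0g=0$,

$$v^T(W-U_0)v\ge a^2(\lambda_1-1/4)\ge a^2\lambda_1/2\ge\tau/2 .$$

Lemma 2 now gives the gain.

Let $\Psi=h(W)+\tau\,\mathrm{tr}(\Pi\,\theta(W))$ and $G=\tau\Pi-\lambda_1qq^T$. By Lemma 1(a) and (2), presenting $z$ increases $\Psi$ by at least $\alpha z^TGz$. We have $Ge=0$ and

$$v^TGv=\tau+a^2(\tau q^T\Pi q-\lambda_1)=0 .$$

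So $z^TGz=0$ for all three candidates in Lemma 2, and $\Psi$ never decreases.

Initially $\theta(W)\succeq-hI$, so $\Psi\ge(1-2\tau)h\ge h/2$. At termination the height is zero, so $2\tau\theta(\lambda_n)\ge\Psi\ge h/2$. Finally, $S\ge\theta(\lambda_n)-3$. □

### 2.1 Lower Bounds

Fix a rule $A$. Any sequence can be padded with trials $X=0$, $y=0$, so $R(A)$ also bounds the regret on sequences shorter than $T$. A single trial with $z=e_1$ shows that $R(A)\ge1/4$. Put $B=4R(A)\ge1$, and define the *clock* after $t$ trials to be $\sigma=t+B$.

After $t$ trials, the regret against any comparator is at least $-t$. This has two consequences.

**(C1)** Suppose a phase starts at clock $\sigma$, each of its trials has gain at least $\gamma$ against one fixed comparator, and $(1+1/\gamma)\sigma\le T$. Then it terminates at a clock of at most $(1+1/\gamma)\sigma$. Otherwise $\lfloor\sigma/\gamma\rfloor+1$ of its trials would fit within the horizon and raise the regret above $B$.

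**(C2)** At any clock $\sigma\le T$ we have $\lambda_1\le\sqrt T$. Indeed, at least one trial remains, and presenting $q$ with $y=0$ gives $\lambda_1^2-t\le B$.

Let $H=1+h(\sqrt T)$. If $A$ keeps $W_t\preceq I$ on every sequence, we may instead take $H=1+h(1)$. With either choice, the height is at most $H-1$ at every clock $\sigma\le T$. We now limit the speed at which a rule can lower its weights.

**Lemma 5.** *Let $n\ge4$. After any sequence of trials with clock $\sigma\le2^{-14}T$,*

$$\theta(\lambda_2)\le3+2^{19}\,\frac{\sigma H}{nT}.$$

*Proof.* Let $S$ be the current depth and let $\tau=2^{12}\sigma/T\le1/4$. Continue the sequence with Lift, Drain$(\tau)$ and Lift. By (C1), all three terminate, at a clock of at most $25(1+128/\tau)\sigma\le T$.

By Lemmas 3 and 4, the final height is at least $S/(64\tau)-1$. Hence $S\le64\tau H$. The claim follows from $S\ge(n-1)(\theta(\lambda_2)-3)$ and $n-1\ge n/2$. □

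Summing the gains of repeated Push trials gives the lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold in the vector case, for all $n\ge4$, all $T\ge2$ and every rule $A$. Let $\ell=(\ln T)/n$.*

*(i) If $\beta=2$, then $R(A)\ge c\,T\ln(1+\ell)/\ell$.*

*(ii) If $1\le\beta<2$, then $R(A)\ge c\,(2-\beta)\min\{T,nT^{\beta/2}\}$.*

*(iii) If $1\le\beta\le2$ and $A$ keeps $W_t\preceq I$ on every sequence, then $R(A)\ge cT$.*

*Proof.* Play Push from the first trial onward. The gains against $U_1$ sum to at most $B$.

(i) Here $\theta(\lambda)=1/\lambda-1$ and $H=1+\ln(2\sqrt T)\le3\ln T$. Let $\varepsilon=2^{-14}$. By Lemma 5, a Push at clock $\sigma\le\varepsilon T$ has gain at least $2^{-27}/(1+\ell\sigma/T)$.

Put $b=B/T$. If $b\ge\varepsilon$ we are done, since $\ln(1+\ell)\le\ell$. Otherwise, comparing the sum of gains with an integral gives

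$$2^{27}b\ \ge\int_b^\varepsilon\frac{dx}{1+\ell x}\ \ge\ \frac{\ln(1+\varepsilon\ell)}{\ell}-b\ \ge\ \varepsilon\,\frac{\ln(1+\ell)}\ell-b .$$

(ii) and (iii) Let $m=2^{-19}T\min\{1,n/H\}$. At every clock $\sigma\le m$, Lemma 5 gives $\theta(\lambda_2)\le4$. Since $\theta(\lambda)\ge\ln(1/\lambda)$ for $\lambda\le1$, this implies $\lambda_2\ge\exp(-4)$.

Either $B\ge m/2$, or at least $m/2$ trials are played at such clocks. In both cases $B\ge\exp(-4)\,m/128$. For (ii), use $H\le2T^{1-\beta/2}/(2-\beta)$. For (iii), use $H\le2$. □

### 2.2 Upper Bounds

A constant learning rate matches parts (i) and (ii).

---

**Algorithm 2** Constant-Rate Update

1. **Initialize:** Set $W_1=I$. Set $\eta=2^{-10}(\ln T)/T$ if $\beta=2$, and $\eta=2^{-8}T^{-\beta/2}$ if $\beta<2$.
2. **Prediction:** Output $\hat y_t=\mathrm{tr}(W_tX_t)$.
3. **Update:** Apply (1) with $\alpha_t=2\eta(\hat y_t-y_t)$.

---

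We follow the usual progress argument [6, 8], but we must allow large predictions. The proof in [6] also applies $\ln(1+z)\ge z-z^2/2$ to negative $z$, where it fails. We therefore derive the one-step inequality afresh.

**Lemma 6.** *Let $0\prec U\preceq I$ and $0<\eta\max\{1,\hat y\}^\beta\le1/64$. Then the update with $\alpha=2\eta(\hat y-y)$ is defined, and*

$$D(U,W')-D(U,W)\le\eta\big[(\bar y-y)^2-(\hat y-y)^2-(\hat y-\bar y)^2\big]+16\eta^2(\hat y-y)^2\hat y^\beta. \tag{4}$$

*Consequently,*

$$(\hat y-y)^2-(\bar y-y)^2\le\frac{D(U,W)-D(U,W')}{\eta}+256\eta. \tag{5}$$

*Proof.* Assume $X\ne0$, the other case being trivial. Let $W(a)=\theta^{-1}(\theta(W)+aX)$ and $f(a)=\mathrm{tr}(W(a)X)$. We use two facts:

$$W(a)\text{ is defined if }|a|\hat y^{\beta-1}<1,\qquad\text{and}\qquad|f'(a)|\le2f(a)^\beta. \tag{6}$$

For $\beta=1$, the first holds because $\theta$ maps onto $\mathbb R$. For $\beta>1$ we need $(w^i)^{1-\beta}+(\beta-1)ax^i>0$, which follows from $x^i(w^i)^{\beta-1}\le\hat y^{\beta-1}$. The second holds because

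$$|f'|=\sum_i(x^i)^2w^i(a)^\beta\le\sum_i\big(x^iw^i(a)\big)^\beta\le f^\beta .$$

By hypothesis $|\alpha|\hat y^{\beta-1}\le1/32$, so the update is defined. As long as $f\le2\hat y$, we have $|f'|\le8\hat y^\beta$. Since $8|\alpha|\hat y^\beta\le\hat y/4$, both bounds persist on the whole segment from $0$ to $\alpha$.

We can write $D(U,W)=\mathrm{tr}\big(\varphi(U)+U\theta(W)+\psi(\theta(W))\big)$ with $\psi'=-\theta^{-1}$. Hence $\frac{d}{da}D(U,W(a))=\bar y-f(a)$. Integrating gives

$$D(U,W')-D(U,W)\le\alpha(\bar y-\hat y)+4\alpha^2\hat y^\beta,$$

which is (4).

If $\hat y\le2$, the last term of (4) is at most $256\eta^2$. If $\hat y>2$, then $0\le\hat y-y\le2(\hat y-\bar y)$, so that term is at most $\eta(\hat y-\bar y)^2$. Either way (5) follows. □

**Theorem 2.** *For all $n\ge1$ and $T\ge2$, Algorithm 2 is a rule in the vector case. Its regret is at most $1027\,T\ln(1+\ell)/\ell$ if $\beta=2$, and at most $257\,nT^{\beta/2}/(2-\beta)$ if $1\le\beta<2$. The rule with $W_1=I$ and $\eta=0$ has regret at most $T$.*

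*Proof.* The last claim is clear. We have $D(I,W)=\sum_id(\lambda_i)$, where $d(\lambda)=\int_1^\lambda(s-1)s^{-\beta}ds\ge0$.

Let $M=(64\eta)^{-1/\beta}$. We first check that $d(M)\ge2\eta T$.

- If $\beta=2$, then $M\ge4T^{1/4}$, so $d(M)\ge\ln M-1\ge\frac14\ln T$.
- If $\beta<2$, then $M\ge2\sqrt T$, and integrating over $[\sqrt T,2\sqrt T]$ gives $d(M)\ge T^{1-\beta/2}/8$.

Suppose that $W_1,\dots,W_t\preceq MI$. Then Lemma 6 applies to the first $t$ trials. Taking $U=I$ in (5) gives $D(I,W_{t+1})\le t(\eta+256\eta^2)\le2\eta T$, so $W_{t+1}\preceq MI$. By induction, Lemma 6 applies throughout, and

$$L_A-L_U\le D(U,I)/\eta+256\eta T\qquad\text{for }0\prec U\preceq I .$$

If $\beta<2$, then $D(U,I)\le n\varphi(0)=n/(2-\beta)$. This gives the claim, with singular $U$ covered by continuity.

If $\beta=2$, replace $U$ by $U_\delta=(1-\delta)U+\delta I$, which satisfies

$$L_{U_\delta}\le L_U+2\delta T,\qquad D(U_\delta,I)\le n\ln(1/\delta). \tag{7}$$

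With $\delta=1/(1+\ell)$, the regret is at most

$$2^{10}\,T\,\frac{\ln(1+\ell)}{\ell}+\frac{2T}{1+\ell}+\frac{\ln T}{4}.$$

It remains to note that $\frac14\ln T\le T/(1+\ell)\le T\ln(1+\ell)/\ell$. □

## 3 The Matrix Case

With matrix inputs, an update can also rotate the eigenvectors of the model. We show that this changes none of the bounds. Section 2 used the diagonal form only to establish (2), Lemma 1 and (6), so it suffices to recover these.

### 3.1 Rank-One Input

To present $z$ now means to use $X=zz^T$. Identity (2) then holds for every symmetric $G$. The vectors $q_i$ are any orthonormal eigenbasis of the current model.

**Lemma 7.** *Lemma 1 holds in the rank-one case.*

*Proof.* We still have $\xi_i=q_i^T\theta(W')q_i=\theta(\lambda_i)+\alpha(q_i\cdot z)^2$. Each $\xi_i$ is a Rayleigh quotient of $\theta(W')$, which gives the first part of (3).

By Ky Fan's maximum principle [1], $\sum_{i\in J}\xi_i$ is at most the sum of the $|J|$ largest eigenvalues of $\theta(W')$. For $|J|\le n-1$, these are among $\theta(\lambda_2'),\dots,\theta(\lambda_n')$. This gives the second part of (3), and the rest of the proof is unchanged. □

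### 3.2 Regret Bounds

The upper bound needs no restriction on rank.

**Lemma 8.** *The two facts in (6) hold for every $W\succ0$ and every nonzero $X\succeq0$ with $\mathrm{tr}X\le1$.*

*Proof.* Jensen's inequality in an eigenbasis of $W$ gives $\mathrm{tr}(XW^{\beta-1})\le\mathrm{tr}(XW)^{\beta-1}$. For $\beta>1$, the matrix $W(a)$ is defined when $W^{1-\beta}+(\beta-1)aX\succ0$. This holds if $|a|\,\mathrm{tr}(XW^{\beta-1})<1$, which proves the first fact.

For the second, work in an eigenbasis of $W(a)$, with eigenvalues $\lambda_i$. By the Daleckii–Krein formula [1, Ch. V], the derivative of a matrix function multiplies each entry of the direction by the corresponding divided difference. Thus

$$|f'(a)|=\sum_{i,j}X_{ij}^2\,\Gamma(\lambda_i,\lambda_j),\qquad\Gamma(\lambda,\nu)=\frac{\lambda-\nu}{\int_\nu^\lambda s^{-\beta}ds},\qquad\Gamma(\lambda,\lambda)=\lambda^\beta .$$

For $s\ge\nu$ we have $s^{-\beta}\ge\nu^{2-\beta}s^{-2}$. Hence $\Gamma(\lambda,\nu)\le\lambda\nu^{\beta-1}$ when $\lambda\ge\nu$. Since $X_{ij}^2\le X_{ii}X_{jj}$,

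$$|f'(a)|\le2\Big(\sum_iX_{ii}\lambda_i\Big)\Big(\sum_jX_{jj}\lambda_j^{\beta-1}\Big)\le2f(a)^\beta .\qquad\square$$

**Theorem 3.** *Theorem 1 holds in the rank-one case, and Theorem 2 holds for arbitrary instances $X_t\succeq0$ with $\mathrm{tr}X_t\le1$. In particular, for $n\ge4$ and $T\ge2$, in both the vector and the rank-one case,*

$$\inf_{\text{rules }A}R(A)=\begin{cases}\Theta\Big(\dfrac{nT}{\ln T}\ln\Big(1+\dfrac{\ln T}n\Big)\Big)&\text{if }\beta=2,\\[2ex]\Theta_\beta\big(\min\{T,\ nT^{\beta/2}\}\big)&\text{if }1\le\beta<2.\end{cases}$$

*Proof.* Use Lemmas 7 and 8 in the proofs of Section 2. □

## 4 Application: Online Metric Learning

In metric learning, $z_t$ is the difference of two points and $z_t^TW_tz_t$ is their squared Mahalanobis distance. Predicting without clipping is natural here, since the prediction should be a distance in the learned metric. Throughout this section $\beta=2$, so $D$ is the LogDet divergence. All statements hold in both the vector and the rank-one case.

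For comparison, consider the standard remedy of a Bregman projection after each update [5]. Start at $I$, and after each update replace every eigenvalue above $1$ by $1$. For $0\prec U\preceq I$, this lowers $D(U,\cdot)$ by

$$\sum_{\lambda_i>1}\big(\ln\lambda_i-(1-1/\lambda_i)\,q_i^TUq_i\big)\ge0 .$$

Now $\hat y_t\le1$, so (4) with $\eta=1/64$ gives $L_A\le\frac43L_U+86D(U,I)$. Tuning $\eta$ in (5) and using (7) gives regret $O(\sqrt{nT\ln T})$.

### 4.1 Relative Loss Bounds

A regret lower bound does not by itself exclude an inequality $L_A\le aL_U+b(U)$ with $a>1$, which is the form sought in [6]. We now exclude it for every rule, along with every polynomial version. Two fixed positive definite comparators suffice.

**Theorem 4.** *For all $p,C\ge1$ there is a $T_0$ with the following property. For all $n\ge2$, all $T\ge T_0$ and every rule $A$, some sequence of $T$ trials has*

$$L_A>C(1+L_U)^p\qquad\text{for }U=I\ \text{ or }\ U=\frac{I}{64(p+1)^2}.$$

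*Proof.* Suppose not. Let $\tau=1/(32(p+1)^2)$, so that the second comparator is $\tau I/2$. Besides Lift, we use two phases on which $\tau I/2$ has zero loss.

*Start.* While $\lambda_1>1/8$, present $q$ with $y=\tau/2$. At termination $S\ge4$, so a subsequent Lift ends at height at least $1$.

*Exact Drain.* While $\lambda_1>1/2$, present the unit vector $z=aq+br$ with $\lambda_1a^2=\tau b^2$, and $y=\tau/2$. Here $b^2\ge2/3$, so $\hat y\ge\tau b^2\ge2\tau/3$. By Lemma 1(a) and (b), the quantity $h(W)+\tau\theta(\lambda_n)$ never decreases.

If Exact Drain starts at height $h\ge1$, this quantity starts at no less than $(1-\tau)h$. The phase therefore ends at depth at least $h/(2\tau)-3\ge h/(4\tau)$. A subsequent Lift ends at height at least $h/(16\tau)=2(p+1)^2h$.

Play Start and Lift, followed by $j$ repetitions of Exact Drain and Lift. The final height satisfies

$$\ln(2\lambda_1)\ge2^j(p+1)^{2j}. \tag{8}$$

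In each phase, one of the two comparators has zero loss, and the learner loses at least $\tau^2/36$ per trial. A phase that starts after $t$ trials thus lasts at most $36C(1+t)^p/\tau^2$ trials. Put $C'=1+36C/\tau^2$. By induction, the total length $t$ of the $2j+2$ phases satisfies

$$\ln(1+t)\le(p+1)^{2j+2}\ln C'.$$

So all the phases and one further trial fit within the horizon once $T$ exceeds a number depending only on $p$, $C$ and $j$.

In that further trial, present $q$ with $y=1$. The assumed bound for $U=I$ gives $(\lambda_1-1)^2\le C(1+t)^p$. Hence $\ln(2\lambda_1)\le C''(p+1)^{2j}$, where $C''$ depends only on $p$ and $C$. This contradicts (8) once $2^j>C''$. □

### 4.2 Occasional Projections

Methods that use few projections have been studied in stochastic optimization [10], and one may ask whether a few would suffice here. Define a *rule with $k$ resets* to be a rule that, on at most $k$ trials of its choice, may replace the update by an arbitrary new model. A projection is one kind of reset. Up to factors of $\ln\ln T$, each reset is worth one factor of $\ln T$.

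**Theorem 5.** *For $n\ge2$, $T\ge2$ and $k\ge0$, every rule $A$ with $k$ resets has*

$$R(A)\ge\frac{T}{4\,\big(2^{13}(1+\ell)\big)^{k+1}},\qquad\ell=\frac{\ln T}{n}.$$

*For fixed $n$ and $k$, some rule with $k$ resets has $R(A)=O\big(T(\ln\ln T/\ln T)^{k+1}\big)$ as $T\to\infty$.*

*Proof.* Resets do not affect (C1), (C2), or the gains of Push and Lift. Let $H=1+h(\sqrt T)$ and $1/\delta=4+4H/(n-1)\le4+24\ell$.

An *attack* plays Push until $\lambda_2\le\delta$, and then plays Lift. By (C1), it multiplies the clock by at most

$$5(1+64/\delta)\le K:=2^{13}(1+\ell).$$

If $BK^{k+1}\le T$, then $k+1$ attacks can be completed, and one of them contains no reset. Its Lift starts at depth at least $(n-1)(1/\delta-4)=4H$, so it ends at height at least $H$. This contradicts (C2), and the lower bound follows.

For the upper bound, let $T$ be large and put

$$\Lambda=\ln T,\qquad\Delta=n(k+1)\ln\Lambda,\qquad\rho=\frac{\Lambda/4-1-\Delta}{\Delta}\ge1,\qquad\eta_j=\frac{\rho^{k-j}\Lambda}{16T}.$$

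The rule runs in epochs $j=0,\dots,k$. Epoch $j$ starts at $I$ and uses the constant rate $\eta_j$. When an update would give $\lambda_1>T^{1/4}$, the rule resets to $I$ and begins the next epoch.

Lemma 6 applies to every trial, since $\eta_0\sqrt T\to0$. We also have $D(U,W)\ge\ln\lambda_1-1$ for $0\prec U\preceq I$, because $W^{-1/2}UW^{-1/2}$ has an eigenvalue at most $1/\lambda_1$. In epoch $k$, (5) gives $D(I,W)\le2\eta_kT=\Lambda/8$, so no further reset is requested.

Fix $0\prec U\preceq I$ with $D(U,I)\le\Delta$, and sum (5) over each epoch. Apart from the terms $256\eta_j$, an epoch $j$ that ends in a reset contributes regret at most

$$\frac{\Delta-(\Lambda/4-1)}{\eta_j}=-\frac{\Delta}{\eta_{j+1}} .$$

The final epoch $j$ contributes at most $\Delta/\eta_j$, which the preceding epoch cancels unless $j=0$. The regret against $U$ is thus at most $\Delta/\eta_0+256\eta_0T$. Applying (7) with $\delta=\Lambda^{-(k+1)}$ gives

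$$R(A)\le\frac{16\Delta T}{\rho^k\Lambda}+16\rho^k\Lambda+\frac{2T}{\Lambda^{k+1}},$$

which has the stated order. □

In particular, for $n\ge2$ and fixed $\gamma\in(0,1)$, regret $T^{1-\gamma}$ requires at least $(\gamma-o(1))\ln T/\ln\ln T$ resets.

## 5 Conclusion

We determined the best regret that a deterministic choice of learning rates can give the unprojected, unclipped Burg update in dimension $n\ge4$. It is only slightly sublinear, and a constant rate attains it up to a constant factor. The dependence on the learning rate in the bounds of [6] therefore cannot be removed by a sharper analysis or a better schedule. Removing it requires a change to the algorithm, such as projection.

Our adversary relies on knowing the current model, so randomized rules against an oblivious adversary remain open. For $n=2,3$, and for $k\ge1$ resets, our bounds still differ by powers of $\ln\ln T$.
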